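# Pairwise desirable gambles and sums without cancellation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability; Desirable gambles; Avoiding sure loss; Natural extension; Conformal sums

## Abstract

This paper gives a short proof of Moral's characterizations for sets of desirable gambles specified by pairwise comparisons. These say when such a set avoids sure loss and, if it does, which gambles are in its natural extension. They are derived from one identity, which removes the cancellation at a point of a sum of gambles and creates none elsewhere. The possibility space is arbitrary, and the bounds may be open, closed or infinite. The proof needs no cycle removal, path shortening, duality or compactness.

## 1. Introduction

Sets of desirable gambles are a general language for imprecise probability [1,2]. Two basic questions about an assessment are whether it avoids sure loss and what its natural extension is. Moral [3] answered both for assessments made of gambles $I_x-bI_y$, which bound the ratio of the probabilities of two points. Such an assessment is described by a mapping $t(x,y)$, and the answers depend on its closure $\bar t$ under products along chains. Sure loss is avoided exactly when $\bar t(x,x)<1$ for every $x$. In that case $\bar t$ determines the pairwise gambles in the natural extension, and a general gamble can be tested by comparing the points where it is positive directly with the points where it is negative. These statements, Propositions 3–5 of [3], form the main result of that paper.

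The proof in [3], the only published one known to us, attaches a graph to each combination of pairwise gambles. One induction removes the cycles of the graph, and another shortens its longest paths, until no two summands have opposite signs at any point.

This paper proves the three statements in full generality by reaching that form directly. We take an expression with the fewest points of cancellation, and one identity shows that it has none. The identity is the classical elimination step of the double description method [4,5], and sums without cancellation go back to Rockafellar [6]. The contribution is the observation that this step can replace the whole graph argument.

Section 2 fixes the notation, Section 3 contains the complete proof, Section 4 compares it with earlier arguments, and Section 5 concludes.

## 2. Basic concepts and notation

Let $X$ be a nonempty set, finite or infinite. A gamble is a bounded real function on $X$. Gambles are ordered pointwise, and $f>0$ means $f\ge0$ and $f\ne0$. We write $I_F$ for the indicator of a set $F$, $I_x$ for that of $\{x\}$, and

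$$P_g=\{x: g(x)>0\},\qquad N_g=\{x:g(x)<0\}.$$

A set of gambles $\mathcal D$ is *coherent* when the following hold:

- D1. $0\notin\mathcal D$.
- D2. $\mathcal D$ contains every $f>0$.
- D3. $\mathcal D$ is closed under multiplication by positive numbers.
- D4. $\mathcal D$ is closed under addition.

A set $\mathcal D$ *avoids sure loss* if it has a coherent superset. The smallest one is then its *natural extension* $\overline{\mathcal D}$.

Sums and positive combinations are finite, and they are nonempty unless we say otherwise. Let $\mathcal E(\mathcal D)$ consist of the gambles $g$ such that $g>0$, or $g\ge f$ for some positive combination $f$ of members of $\mathcal D$. This set satisfies D2–D4. Since $g=f+(g-f)$, it is contained in every superset of $\mathcal D$ that satisfies them. Hence $\mathcal D$ avoids sure loss if and only if $0\notin\mathcal E(\mathcal D)$, and then $\overline{\mathcal D}=\mathcal E(\mathcal D)$.

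## 3. Pairwise desirability

### 3.1. Representation

We recall the definitions of [3]. Bounds are taken from

$$V=\{a:a\ge0\}\cup\{a^-:a>0\}\cup\{+\infty\},$$

which is ordered by placing the symbol $a^-$ immediately below the real number $a$. A product in $V$ is $0$ if a factor is $0$, and otherwise it is $+\infty$ if a factor is $+\infty$. In the remaining cases it is the real product, marked with $^-$ if either factor is marked.

An *initial specification* is a mapping $t:X\times X\to V$ with $t(x,x)=1^-$ for all $x$. It represents the set

$$\mathcal T=\{I_x-bI_y: x,y\in X,\ b\in\mathbb R,\ 0<b\le t(x,y)\}.$$

Its closure is $\bar t=\sup_k t^k$, where suprema are taken in $V$ and

$$t^1=t,\qquad t^{k+1}(x,y)=\max\Big\{t^k(x,y),\ \sup_{z\in X} t^k(x,z)\,t(z,y)\Big\}.$$

To unfold this definition, identify $0$, $a$, $a^-$ and $+\infty$ with the real intervals $\emptyset$, $(0,a]$, $(0,a)$ and $(0,+\infty)$. Suprema become unions and products become sets of products, so $t^k$ collects the products along chains of $1$ to $k$ steps. Thus a real $b>0$ satisfies $b\le\bar t(x,y)$ exactly when there are $k\ge1$, points $x=z_0,z_1,\dots,z_k=y$ and real numbers $b_j$ with

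$$b=b_1\cdots b_k,\qquad 0<b_j\le t(z_{j-1},z_j).$$

Chains can be concatenated, so for real $b,c\ge0$,

$$b\le\bar t(x,z)\ \text{ and }\ c\le\bar t(z,y)\quad\Longrightarrow\quad bc\le\bar t(x,y). \tag{1}$$

We will work with the set

$$\mathcal S=\{\alpha(I_x-bI_y): x,y\in X,\ \alpha,b\in\mathbb R,\ \alpha>0,\ 0\le b\le\bar t(x,y)\}.$$

Its members with $b=0$ are the positive gambles $\alpha I_x$. For $b>0$, a chain as above gives the telescoping sum

$$I_x-bI_y=\sum_{j=1}^k b_1\cdots b_{j-1}\,(I_{z_{j-1}}-b_jI_{z_j}).$$

Therefore

$$\mathcal T\subseteq\mathcal S\subseteq\mathcal E(\mathcal T). \tag{2}$$

### 3.2. Sums without cancellation

Consider the condition

$$\bar t(x,x)<1\quad\text{for all }x\in X. \tag{C}$$

Under (C), a member $\alpha(I_x-bI_x)$ of $\mathcal S$ is a positive multiple of $I_x$. So every $u\in\mathcal S$ can be written in the form defining $\mathcal S$ with $b=0$ or $y\neq x$. Then $P_u=\{x\}$ and $\alpha=u(x)$.

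Suppose that $u,v\in\mathcal S$ are written in this way and $u(z)<0<v(z)$. Then $u=\alpha(I_x-bI_z)$ and $v=\beta(I_z-cI_y)$, with $|u(z)|=\alpha b$ and $|v(z)|=\beta$. By (1),

$$|v(z)|\,u+|u(z)|\,v=\alpha\beta\,(I_x-bc\,I_y)\in\mathcal S. \tag{3}$$

The left side of (3) is symmetric in $u$ and $v$, and it vanishes at $z$.

We say that a sum of gambles has a *cancellation at* $z$ if one summand is positive at $z$ and another is negative at $z$. The following lemma is the central step.

**Lemma 1.** *Under (C), every sum of members of $\mathcal S$ is equal to a sum of members of $\mathcal S$ without cancellation.*

**Proof.** Members of $\mathcal S$ have finite support, so such a sum has finitely many points of cancellation. Choose an expression of the given gamble with the fewest, and suppose that $z$ is one of them.

Divide the summands that are nonzero at $z$ according to their sign there into two groups, $u_1,\dots,u_r$ and $v_1,\dots,v_s$. Name the groups so that

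$$0<p=\sum_i|u_i(z)|\ \le\ q=\sum_j|v_j(z)|.$$

Collecting the coefficients of each $u_i$ and each $v_j$ verifies that

$$\sum_i u_i+\sum_j v_j=\sum_{i,j}\frac{|v_j(z)|\,u_i+|u_i(z)|\,v_j}{q}+\sum_j\Big(1-\frac pq\Big)v_j. \tag{4}$$

Replace the summands on the left by those on the right, counting each fraction in the double sum as one summand and omitting the last sum if $p=q$. By (3), the result is again a nonempty sum of members of $\mathcal S$.

The terms of the double sum vanish at $z$, and the $v_j$ all have the same sign there, so the cancellation at $z$ has disappeared. No new point of cancellation appears, because each new summand is a positive combination of old ones: where the old summands were all $\ge0$, or all $\le0$, so are the new ones. This contradicts the choice of the expression. $\square$

**Example 1.** Let $X=\{x_1,x_2,x_3\}$ and $t(x_1,x_2)=t(x_2,x_3)=t(x_3,x_1)=1/2$, with the other off-diagonal values equal to $0$. Write gambles as vectors. Applying (4) at $x_3$, $x_1$ and $x_2$ in turn gives

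$$\begin{aligned}
(3,6,-2)&=(4,-2,0)+(0,8,-4)+(-1,0,2)\\
&=(4,-2,0)+(-1,4,0)+(0,4,-2)\\
&=(3,-1.5,0)+(0,3.5,0)+(0,4,-2)\\
&=(1.4,0,0)+(1.6,0,-0.4)+(0,2.8,0)+(0,3.2,-1.6).
\end{aligned}$$

The three initial comparisons form a cycle, which needs no separate treatment.

Next we pass from equalities to inequalities, by including the slack among the summands.

**Lemma 2.** *Under (C), for every $g\in\mathcal E(\mathcal T)$ there are $u_1,\dots,u_m\in\mathcal S$, with $m\ge1$, such that*

$$g\ge u_1+\dots+u_m,\qquad P_{u_i}\subseteq P_g,\qquad N_{u_i}\subseteq N_g\quad(i=1,\dots,m).$$

**Proof.** We have $g\ge f$ for some sum $f$ of members of $\mathcal S$. (If $g>0$, take $f=g(x)I_x$ with $x\in P_g$.) Let $F$ be a finite set outside which $f$ vanishes. Then $g\ge0$ outside $F$, and so

$$g\ \ge\ gI_F=f+\sum_{x\in F}\big(g(x)-f(x)\big)I_x .$$

Each nonzero term of the last sum belongs to $\mathcal S$. By Lemma 1, $gI_F$ is a sum of members of $\mathcal S$ without cancellation. Wherever one of these summands is nonzero, it has the sign of $gI_F$, and hence that of $g$. $\square$

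### 3.3. Avoiding sure loss and natural extension

Let $t$ be any initial specification on $X$. The following three results are Propositions 3, 5 and 4 of [3], in that order. The second is stated together with its converse.

**Proposition 1.** *The set $\mathcal T$ avoids sure loss if and only if (C) holds.*

**Proof.** If $\bar t(x,x)\ge1$ for some $x$, then $0=I_x-I_x\in\mathcal S\subseteq\mathcal E(\mathcal T)$ by (2). If (C) holds, Lemma 2 gives $P_g\supseteq P_{u_1}\ne\emptyset$ for every $g\in\mathcal E(\mathcal T)$, so $0\notin\mathcal E(\mathcal T)$. $\square$

**Proposition 2.** *Suppose that $\mathcal T$ avoids sure loss. A gamble $g$ belongs to $\overline{\mathcal T}$ if and only if $g\neq0$ and*

$$g\ge\sum_{(x,y)\in A\times B}\alpha_{x,y}\,(I_x-b_{x,y}I_y) \tag{5}$$

*for some finite, possibly empty, sets $A\subseteq P_g$ and $B\subseteq N_g$ and real numbers $\alpha_{x,y}\ge0$ and $0\le b_{x,y}\le\bar t(x,y)$.*

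**Proof.** Condition (C) holds by Proposition 1. Given $g\in\overline{\mathcal T}$, which is nonzero by D1, apply Lemma 2 and discard the nonnegative summands. Those that remain have the form $\alpha(I_x-bI_y)$ with $x\in P_g$ and $y\in N_g$. Let $A$ and $B$ be the sets of points $x$ and $y$ that occur. For each pair $(x,y)$, let $\alpha_{x,y}$ be the sum of its coefficients $\alpha$, and let $b_{x,y}$ be the largest of its values $b$. Take both to be $0$ if the pair does not occur. Neither discarding nor merging increases the sum, so (5) holds.

Conversely, let $g\ne0$ satisfy (5). If some $\alpha_{x,y}$ is positive, then $g$ dominates a sum of members of $\mathcal S\subseteq\overline{\mathcal T}$. Otherwise $g>0$. In both cases $g\in\overline{\mathcal T}$. $\square$

A gamble $I_x-bI_y$ with $b\le0$ is always desirable by D2, so only $b>0$ has to be considered in the last result.

**Proposition 3.** *Suppose that $\mathcal T$ avoids sure loss. For $x,y\in X$ and real $b>0$, we have $I_x-bI_y\in\overline{\mathcal T}$ if and only if $b\le\bar t(x,y)$.*

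**Proof.** Sufficiency is contained in (2). For necessity, let $I_x-bI_y\in\overline{\mathcal T}$. If $x=y$, coherence forces $b<1$, and so $b\le1^-\le\bar t(x,x)$. If $x\ne y$, then (5) reads

$$I_x-bI_y\ge\alpha(I_x-cI_y),\qquad \alpha\ge0,\quad 0\le c\le\bar t(x,y).$$

Evaluation at $x$ gives $\alpha\le1$. Evaluation at $y$ then gives $b\le\alpha c\le c\le\bar t(x,y)$. $\square$

## 4. Relationships with earlier arguments

Section 3 uses no external result, but its ideas have several antecedents.

- **The original proof.** The aim of reaching a sum without cancellation is Moral's [3], as are the composition of two comparisons in (3) and the final merging and evaluation steps. His proof has a two-case exchange rule (Lemma 1 there), an induction on the number of summands with an inner shortening of a cycle (Lemma 2), and an induction on path length with an inner pass over all longest paths (Lemma 3). Our Lemma 1 replaces all three. The saving comes from counting points of cancellation, since a point once cleared stays cleared. Our Lemma 2 replaces the separate sign arguments in his Propositions 3–5. His Propositions 1 and 2 are replaced by the description of $\bar t$ through chains, which he notes for finite $X$.

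- **The double description method.** Identity (4) is the standard computation of generators for the intersection of a cone with a half-space [4,5], the dual form of Fourier–Motzkin elimination. In general it produces generators with larger and larger supports. Here (3) keeps them inside $\mathcal S$.

- **Conformal sums.** Rockafellar [6] showed that each vector in a subspace of $\mathbb R^n$ is a sum of elementary vectors without cancellation. Müller and Regensburger [7] extended this to polyhedral cones. The same requirement is the positive sum property in the completion procedures studied by Hemmecke [8], and Lemma 1 is in that spirit. To apply the general decomposition theorems here, one would still have to identify the elementary vectors of the cones involved.

- **Generalized flows.** A combination of pairwise gambles can be read as a flow in a network with gains. The results could thus also be approached through the decomposition of such flows into five types of elementary flows, built from paths and cycles [9,10]. That route requires the decomposition theorem and a discussion of its types, and Lemma 1 needs neither. Condition (C) is also a homogeneous relative of Shostak's loop criterion for inequalities in two variables [11].

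## 5. Conclusions

The criterion for avoiding sure loss and, under that criterion, both descriptions of the natural extension follow from one minimal choice and identity (4). Since the argument only rearranges finite sums, infinite spaces and open or infinite bounds require no additional cases in the lemmas.

The proof of Lemma 1 uses only that $\mathcal S$ consists of finitely supported gambles and is closed under positive scaling and under the elimination in (3). It therefore applies unchanged to any other family of assessments with these three properties.

## References

[1] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall, 1991.

[2] I. Couso, S. Moral, Sets of desirable gambles: conditioning, representation, and precise probabilities, *Int. J. Approx. Reason.* 52 (2011) 1034–1055.

[3] S. Moral, Desirable gambles based on pairwise comparisons, *Int. J. Approx. Reason.* (2024) 109180, https://doi.org/10.1016/j.ijar.2024.109180.

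[4] T.S. Motzkin, H. Raiffa, G.L. Thompson, R.M. Thrall, The double description method, in: *Contributions to the Theory of Games II*, Princeton University Press, 1953, pp. 51–73.

[5] K. Fukuda, A. Prodon, Double description method revisited, in: *Combinatorics and Computer Science*, Lecture Notes in Computer Science 1120, Springer, 1996, pp. 91–111.

[6] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[7] S. Müller, G. Regensburger, Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis, *Front. Genet.* 7 (2016) 90, arXiv:1512.00267.

[8] R. Hemmecke, On the positive sum property and the computation of Graver test sets, *Math. Program.* 96 (2003) 247–269.

[9] M. Gondran, M. Minoux, *Graphs and Algorithms*, Wiley, 1984.

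[10] A.V. Goldberg, S.A. Plotkin, É. Tardos, Combinatorial algorithms for the generalized circulation problem, *Math. Oper. Res.* 16 (1991) 351–381.

[11] R. Shostak, Deciding linear inequalities by computing loop residues, *J. ACM* 28 (1981) 769–779.
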